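# Accelerated optimization on nested subspaces: sharp dependence of the cost on the condition number

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Notation
3. Accelerated gradient method
4. Finite elements
5. Lower bounds

## 1 Introduction

Let $(X,\langle\cdot,\cdot\rangle)$ be a real Hilbert space, and let $f:X\to\mathbb R$ be $\mu$-strongly convex with $L$-Lipschitz gradient. We write $x^*$ for its minimizer and set

$$\Delta(x):=f(x)-f(x^*),\qquad \kappa:=L/\mu .$$

The guiding example is the energy of a nonlinear elliptic PDE. We study gradient methods whose iterates lie in adaptively chosen finite-dimensional spaces

$$X_0\subset X_1\subset X_2\subset\cdots\subset X,$$

and we measure the cost of $n$ iterations by $\sum_{k\le n}\dim X_k$. Suppose that the best admissible space of dimension $N$ allows the error $AN^{-s}$. If such spaces were known in advance, dimension $(A/\varepsilon)^{1/s}$ would suffice for accuracy $\varepsilon$, and the accelerated gradient method (**AGM**) [2] would need $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations.

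The manuscript [1] sets the goal of keeping this iteration count when the spaces must be found during the iteration. Its Theorems 1 and 3 state only a count of order $\kappa\ln(1/\varepsilon)$, both with and without momentum. Its Theorems 2 and 4 state the cost bound $C\varepsilon^{-1/s}$ with an unspecified constant. They take the counting argument of adaptive finite element methods (AFEM) as a hypothesis.

We obtain the accelerated count and determine how the cost depends on $\kappa$. Our algorithm needs $\mu$, $L$ and an upper bound for the initial error, but neither $A$ nor $s$. Apart from additive start-up terms, which depend logarithmically on that upper bound, the results are as follows.

- **Upper bound (Theorems 1 and 2).** On any lattice of subspaces with $\dim(Y\vee Z)\le\dim Y+\dim Z$, accuracy $\varepsilon$ is reached with
$$n\le C_s\sqrt\kappa\,\bigl(1+\ln(A/\varepsilon)\bigr),\qquad \sum_{k=0}^n\dim X_k\le C_s\,\kappa^{3/2}(A/\varepsilon)^{1/s}.\tag{1}$$
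As in [1], this cost does not include the selection of the spaces.
- **Finite elements (Theorem 3).** Take linear elements on bisection meshes and a quasi-linear energy whose coefficients are resolved by the initial mesh, and include data oscillation in $A$. If cell integrals have unit cost, the second bound in (1) holds for the total number of operations, refinement included. The constant then also depends on the initial mesh. A monotone Lipschitz reaction term costs an explicit extra factor.
- **Lower bound (Theorem 4).** For coordinate subspaces of $\ell^2$ and $A/\varepsilon\ge C_s\kappa^{s/2}$, the cost in (1) is optimal up to a factor depending only on $s$. This holds among all first-order methods on nested spaces, including randomized ones.

**Earlier work.** Optimal cost with respect to $\varepsilon$ is well established for AFEM; see [3], and [4, 5, 6] for nonlinear equations. These results require small adaptivity parameters and do not determine the dependence on $\kappa$. For the Poisson problem with exact solves, the restriction on the marking parameter was recently removed in [7]. All these works use Dörfler marking. A faster inner solver cannot in general accelerate that loop: in Proposition 1 it needs order $\kappa\ln(1/\varepsilon)$ refinement steps even with exact solves.

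In sparse optimization, a support larger than the best one by a factor of order $\kappa$ is familiar. It occurs for greedy methods [8], up to a logarithm, and for the method of [9], which takes $O(\kappa\ln(1/\varepsilon))$ iterations. Acceleration with small supports is known for $\ell^1$-regularized least squares under restricted eigenvalue conditions [10], and for PageRank [11, 12]. These results do not cover general nested spaces or meshes.

We use Nesterov's Lyapunov function with gradient errors, in the spirit of [13]. Decreasing thresholds appear in [10, 14], and comparison with a near-best space is central in [3, 8]. That the Lyapunov function also controls a sum of squared gradients is known from [15]. The main observation here is that this sum pays for all refinements, so that about $\sqrt\kappa$ consecutive steps share one refinement budget.

## 2 Notation

Let $\mathcal X$ be a lattice of admissible finite-dimensional subspaces with smallest element $X_0$. We write $Y\le W$ if $W$ refines $Y$, which implies $Y\subset W$. The coarsest common refinement of $Y$ and $Z$ is $Y\vee Z$. Each space has an integer size $|Y|\ge N_0:=|X_0|\ge1$, which will be $\max\{1,\dim Y\}$ or a number of mesh cells.

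To allow for preconditioning, each $Y\in\mathcal X$ carries a scalar product $\langle\cdot,\cdot\rangle_Y$ such that

$$\|w\|^2\le\|w\|_W^2\le\|w\|_Y^2\le C_P\|w\|^2\qquad\forall w\in Y,\ Y\le W.\tag{2}$$

For $r\in X$, define $P_Yr\in Y$ and $\|r\|_{Y'}$ by

$$\langle P_Yr,w\rangle_Y=\langle r,w\rangle\quad\forall w\in Y,\qquad \|r\|_{Y'}:=\|P_Yr\|_Y\le\|r\|.$$

If all scalar products are that of $X$, then $C_P=1$ and $P_Y$ is the orthogonal projector used in [1].

The refinement routine takes a space $Y$, a point $y\in Y$ and a threshold $\delta>0$. It returns $Y^+=\mathbf{REF}(Y,y,\delta)\ge Y$ after making a number $m\ge0$ of marks. We allow for an oscillation term $\omega(y,Y)\ge0$.

We assume that there are constants $C_{\rm rel},C_{\rm eff},C_{\rm cl}\ge1$ and $\Lambda\ge0$ with the following properties. With $r=\nabla f(y)$, for all $Z\in\mathcal X$, $v\in Z$ and $\tilde y\in Y$,

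$$\|r\|_{(Y^+\vee Z)'}^2-\|r\|_{(Y^+)'}^2\le C_{\rm rel}\,\delta\,|Z|,\tag{H1}$$

$$\delta\,m\le C_{\rm eff}\left(\|r\|_{(Y^+)'}^2+\omega^2(y,Y)-\omega^2(y,Y^+)\right),\tag{H2}$$

$$\begin{aligned}|\omega(y,Y)-\omega(\tilde y,Y)|&\le\Lambda\|y-\tilde y\|,\\ \omega^2(y,Y^+)&\le\delta|Z|+2\omega^2(v,Z)+2\Lambda^2\|y-v\|^2.\end{aligned}\tag{H3}$$

Moreover, if successive calls with $m_0,m_1,\dots$ marks produce $X_1,X_2,\dots$ from $X_0$, then

$$|X_n|\le N_0+C_{\rm cl}\sum_{k<n}m_k.\tag{H4}$$

**Example 1.** Suppose only that $\dim(Y\vee Z)\le\dim Y+\dim Z$. Take orthogonal projectors, $|Y|=\max\{1,\dim Y\}$ and $\omega=0$. The function $J(W):=\|P_Wr\|^2-\delta\dim W$ is bounded above. Choose $Y^+\ge Y$ with

$$J(Y^+)\ge\max\Bigl\{J(Y),\ \sup_{W\ge Y}J(W)-\delta\Bigr\},\qquad m:=\dim Y^+-\dim Y.$$

Comparison with $Y^+\vee Z$ gives (H1) with $C_{\rm rel}=2$, and comparison with $Y$ gives (H2) with $C_{\rm eff}=1$. The other hypotheses hold with $\Lambda=0$ and $C_{\rm cl}=1$. For coordinate subspaces of $\ell^2$, one simply adds all coordinates with $r_i^2>\delta$.

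Section 4 verifies the hypotheses for finite elements. For integers $N\ge N_0$, the best approximation error is

$$\mathcal E(N):=\inf\left\{\Delta(v)+\omega^2(v,Z)/L\ \middle|\ Z\in\mathcal X,\ |Z|\le N,\ v\in Z\right\}.$$

The complexity estimate uses the assumption that, for some $A,s>0$,

$$\mathcal E(N)\le AN^{-s}\qquad\forall N\ge N_0.\tag{3}$$

For $\omega=0$ this is the approximation assumption of [1]. Finally, let

$$\hat\kappa:=\kappa+\Lambda^2/\mu^2,$$

so that $\hat\kappa=\kappa$ in Example 1.

## 3 Accelerated gradient method

We fix

$$\sigma:=\frac{\mu}{2C_P},\qquad a:=\sqrt{\frac{\sigma}{2L}}=\frac1{2\sqrt{C_P\kappa}}\le\frac12,\qquad\rho:=1-\frac a2 .$$

In this section, $\lesssim$ hides constants that depend only on $C_P,C_{\rm rel},C_{\rm eff},C_{\rm cl}$.

**Algorithm 1: AGM with threshold refinement**

Inputs: $X_0$, $x_0\in X_0$, and $\tau_0>0$ with $\tau_0\ge\Delta(x_0)+\omega^2(x_0,X_0)/L$. Set $z_0=x_0$. For $k=0,1,\dots$:

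1. $y_k=(x_k+az_k)/(1+a)$.
2. $X_{k+1}=\mathbf{REF}(X_k,y_k,\sigma\tau_k)$, with $m_k$ marks.
3. $g_k=P_{X_{k+1}}\nabla f(y_k)$.
4. $x_{k+1}=y_k-g_k/L$ and $z_{k+1}=(1-a)z_k+ay_k-(a/\sigma)g_k$.
5. $\tau_{k+1}=\rho\tau_k$.

Each iteration uses the gradient at one point. There is no restart and no coarsening.

**Lemma 1.** *For $Y\le W$ and $r\in X$,*

$$\|P_Wr-P_Yr\|_W^2\le\|r\|_{W'}^2-\|r\|_{Y'}^2 .$$

*Proof.* Expand the square. We have $\langle P_Wr,P_Yr\rangle_W=\langle r,P_Yr\rangle=\|r\|_{Y'}^2$, and $\|P_Yr\|_W\le\|r\|_{Y'}$ by (2). □

For a comparison space $Z\in\mathcal X$ and $v\in Z$, let

$$\Psi_k:=\Delta(x_k)+\frac\sigma2\|z_k-v\|_{X_k\vee Z}^2,\qquad G_k:=\|g_k\|_{X_{k+1}}^2=\|\nabla f(y_k)\|_{X_{k+1}'}^2 .$$

**Lemma 2.** *Under (2) and (H1),*

$$\Psi_{k+1}+\frac{G_k}{4L}\le(1-a)\Psi_k+a\bigl(\Delta(v)+C_{\rm rel}\tau_k|Z|\bigr).\tag{4}$$

*Proof.* We drop the index $k$ from $x,y,z,g$, and put

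$$r:=\nabla f(y),\qquad W:=X_{k+1}\vee Z,\qquad e:=P_Wr-g,\qquad u:=(1-a)z+ay-v .$$

Since $\langle r,g\rangle=G_k$ and $\|g\|^2\le G_k$, the Lipschitz continuity of $\nabla f$ gives

$$\Delta(x_{k+1})\le\Delta(y)-\frac{G_k}{2L}.\tag{5}$$

We have $z_{k+1}-v=u-(a/\sigma)g$ with $u\in W$, and $a^2/(2\sigma)=1/(4L)$. Therefore

$$\frac\sigma2\|z_{k+1}-v\|_W^2\le\frac\sigma2\|u\|_W^2-a\langle r,u\rangle+a\langle e,u\rangle_W+\frac{G_k}{4L}.$$

For the first term we use the identity

$$\|u\|_W^2=(1-a)\|z-v\|_W^2+a\|y-v\|_W^2-a(1-a)\|z-y\|_W^2 .$$

For the third term, $u=(y-v)+(1-a)(z-y)$ and Young's inequality give

$$\langle e,u\rangle_W\le\frac1\sigma\|e\|_W^2+\frac\sigma2\|y-v\|_W^2+\frac\sigma2(1-a)\|z-y\|_W^2 .$$

The terms containing $z-y$ cancel. Lemma 1 and (H1) give $\|e\|_W^2\le C_{\rm rel}\sigma\tau_k|Z|$. With (2) we arrive at

$$\frac\sigma2\|z_{k+1}-v\|_W^2\le(1-a)\frac\sigma2\|z-v\|_{X_k\vee Z}^2+\frac{a\mu}2\|y-v\|^2-a\langle r,u\rangle+aC_{\rm rel}\tau_k|Z|+\frac{G_k}{4L}.\tag{6}$$

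Step 1 of the algorithm gives $a(z-y)=y-x$, so $au=a(y-v)+(1-a)(y-x)$. By strong convexity,

$$-a\langle r,u\rangle\le a\Delta(v)+(1-a)\Delta(x)-\Delta(y)-\frac{a\mu}2\|y-v\|^2.\tag{7}$$

Insert (7) into (6) and add (5). □

**Theorem 1.** *Assume (2) and (H1). For all $Z\in\mathcal X$, $v\in Z$ and $k\ge0$,*

$$\Psi_k\le\Delta(v)+2C_{\rm rel}\tau_k|Z|.\tag{8}$$

*In particular,*

$$f(x_k)\le\min_{v\in Z}f(v)+2C_{\rm rel}\,\tau_0\,|Z|\Bigl(1-\frac1{4\sqrt{C_P\kappa}}\Bigr)^k\qquad\forall Z\in\mathcal X.$$

**Remark 1.** The method thus competes at the accelerated rate with the Galerkin solution of every admissible space, whether or not it ever generates that space. We do not claim an estimate relative to every earlier iterate, as in the full linear convergence of [1, 4, 6]. The complexity proof does not need one.

*Proof of Theorem 1.* By (2) and $\frac\mu2\|w-x^*\|^2\le\Delta(w)$,

$$\Psi_0\le\Delta(x_0)+\frac\mu4\|x_0-v\|^2\le2\Delta(x_0)+\Delta(v)\le2\tau_0+\Delta(v).$$

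This proves (8) for $k=0$. The induction step follows from (4), because $2(1-a)+a=2\rho$. □

Next we count the marks made during $p:=\lceil1/a\rceil$ consecutive iterations.

**Lemma 3.** *Assume (2) and (H1)–(H3). For all $l\ge0$, $Z\in\mathcal X$ and $v\in Z$,*

$$\sum_{k=l}^{l+p-1}m_k\lesssim\hat\kappa\,\frac{E}{\tau_l},\qquad E:=\Delta(v)+\frac{\omega^2(v,Z)}L+\tau_l|Z|.$$

*Proof.* Let $I:=\{k\mid\max\{0,l-1\}\le k\le l+p-1\}$. For $k\ge\min I$ we have $\tau_k\le\frac43\tau_l$, and hence $\Psi_k\lesssim E$ by (8). Summing (4) over $I$, with $\Psi_k\ge0$ and $a(p+1)\le2$, gives

$$\sum_{k\in I}G_k\lesssim LE.\tag{9}$$

It remains to bound the oscillation terms in (H2). Let $k\ge\min I$. Strong convexity gives $\mu\|x_k-v\|^2\le4(\Delta(x_k)+\Delta(v))\lesssim E$. Also $\mu\|z_k-v\|^2\le4C_P\Psi_k\lesssim E$. Since $y_k$ is a convex combination of $x_k$ and $z_k$, we get $\mu\|y_k-v\|^2\lesssim E$.

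The algorithm gives

$$y_{k+1}-y_k=a(z_{k+1}-y_{k+1})-g_k/L.$$

With (9) and $1/L=4C_Pa^2/\mu$, it follows that $\|y_{k+1}-y_k\|^2\lesssim a^2E/\mu$ for $k\in I$.

Set

$$\omega_k:=\omega(y_k,X_k),\qquad\omega_k^+:=\omega(y_k,X_{k+1}),\qquad M:=\mu\hat\kappa E=(L+\Lambda^2/\mu)E.$$

For $k\in I$, hypothesis (H3) yields

$$(\omega_k^+)^2\lesssim M,\qquad|\omega_{k+1}-\omega_k^+|\lesssim a\sqrt M,$$

and consequently $\omega_{k+1}^2-(\omega_k^+)^2\lesssim aM$. If $l\ge1$, the case $k=l-1$ shows $\omega_l^2\lesssim M$. If $l=0$, we use $\omega_0^2\le L\tau_0\le M$ instead. Thus

$$\sum_{k=l}^{l+p-1}\bigl(\omega_k^2-(\omega_k^+)^2\bigr)\le\omega_l^2+\sum_{k=l}^{l+p-2}\bigl(\omega_{k+1}^2-(\omega_k^+)^2\bigr)\lesssim M.\tag{10}$$

Finally, $\rho^{p-1}\ge1-(p-1)a/2\ge\frac12$, so the thresholds used for $l\le k<l+p$ are at least $\sigma\tau_l/2$. Summing (H2) and using (9) and (10), we obtain

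$$\sigma\tau_l\sum_{k=l}^{l+p-1}m_k\lesssim\mu\hat\kappa E.\qquad\square$$

**Theorem 2.** *Assume (2), (H1)–(H4) and (3). Let $0<\varepsilon\le AN_0^{-s}$, and set*

$$\nu:=(A/\varepsilon)^{1/s},\qquad\ell_0:=\max\{0,\ln(\tau_0N_0^{s+1}/A)\}.$$

*There is an index $n$ such that $\Delta(x_k)\le\varepsilon$ for all $k\ge n$, and*

$$n\le C\sqrt\kappa\,\bigl(1+\ell_0+\ln(\nu/N_0)\bigr),\tag{11}$$

$$|X_n|\le C\hat\kappa\,(\nu+\ell_0N_0),\qquad\sum_{k=0}^n|X_k|\le C\sqrt\kappa\,\hat\kappa\,(\nu+\ell_0^2N_0).\tag{12}$$

*The constant $C$ depends only on $s,C_P,C_{\rm rel},C_{\rm eff},C_{\rm cl}$.*

**Remark 2.** In Example 1, this is (1) with the start-up terms made explicit. To recover the form used in [1], take any $k$ with $0<\Delta(x_k)\le AN_0^{-s}$ and put $\varepsilon=\Delta(x_k)/2$. Then $k<n$, so (12) bounds the cost up to step $k$ in terms of $\Delta(x_k)^{-1/s}$.

*Proof of Theorem 2.* Here the hidden constants may also depend on $s$. Let $N:=\lceil2^{1/s}\nu\rceil\ge N_0$. Theorem 1 and (3) give

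$$\Delta(x_k)\le\varepsilon/2+2C_{\rm rel}\tau_kN .$$

Let $n$ be the first index with $4C_{\rm rel}\tau_nN\le\varepsilon$. Then $\Delta(x_k)\le\varepsilon$ for $k\ge n$. If $n=0$, the other claims follow from $N_0\le\nu$. Otherwise,

$$\tau_{n-1}\gtrsim\varepsilon/\nu=A\nu^{-s-1}.\tag{13}$$

Since $\rho\le\exp(-a/2)$, we deduce

$$a(n-1)\lesssim\lambda:=1+\ell_0+\ln(\nu/N_0),$$

which proves (11).

Let $J:=\lfloor(n-1)/p\rfloor$, so that $n\le(J+1)p$ and $J+1\lesssim\lambda$. For $0\le j\le J$, put

$$K_j:=\max\bigl\{N_0,\lceil(A/\tau_{jp})^{1/(s+1)}\rceil\bigr\}.$$

By (3), $\mathcal E(K_j)\le\tau_{jp}K_j$. Taking the infimum over $v\in Z$ with $|Z|\le K_j$ in Lemma 3 gives

$$\sum_{k=jp}^{(j+1)p-1}m_k\lesssim\hat\kappa K_j .$$

We have $\tau_{jp}\ge\exp((J-j)/2)\,\tau_{n-1}$. With (13), this gives $K_j\lesssim N_0+q^{J-j}\nu$, where $q:=\exp(-1/(2s+2))<1$. By (H4),

$$|X_k|\lesssim\hat\kappa\,(\lambda N_0+q^{J-i}\nu)\qquad\text{for }k\le(i+1)p,\quad 0\le i\le J .$$

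Hence $|X_n|\lesssim\hat\kappa(\lambda N_0+\nu)$ and $\sum_{k\le n}|X_k|\lesssim p\hat\kappa(\lambda^2N_0+\nu)$. Now (12) follows from $p\lesssim\sqrt\kappa$ and from $(1+\ln t)^2\le2t$ for $t=\nu/N_0\ge1$. □

**Remark 3.** Local Lipschitz continuity of $\nabla f$ suffices, since it was used only in (5). Indeed, (8) with $Z=X_0$ and $v=x_0$ gives $\|y_k-x^*\|\le R:=C\sqrt{\tau_0N_0/\mu}$, where $C$ depends only on $C_P$ and $C_{\rm rel}$. If $\nabla f$ is $L$-Lipschitz on the closed ball of radius $2R$ about $x^*$, then $\|x_{k+1}-y_k\|\le\|\nabla f(y_k)\|/L\le R$. So (5) holds at step $k$, and the induction in Theorem 1 continues.

## 4 Finite elements

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain. Let $\mathcal T_0$ be a conforming simplicial mesh satisfying the matching condition of [16]. The admissible meshes are its conforming refinements by newest vertex bisection. In this section, hidden constants depend only on $\mathcal T_0$.

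Let $X=H_0^1(\Omega)$ with $\|w\|=\|Dw\|_{L^2(\Omega)}$. The admissible spaces $Y\subset X$ are the piecewise affine finite element spaces, labelled and ordered by their meshes $\mathcal T_Y$. We put $|Y|:=\#\mathcal T_Y$. A cell $T$ obtained by $\operatorname{gen}T$ bisections has size $h_T:=\operatorname{vol}(T)^{1/d}\simeq2^{-\operatorname{gen}T/d}$.

We use these standard facts [16, 17, 18]:

- The meshes are uniformly shape regular. In particular, the generations of touching cells of a mesh differ by at most a constant $n_0$.
- All cells of a given generation form a conforming mesh.
- We have $|Y\vee Z|\le|Y|+|Z|$, and $\#(\mathcal T_Y\setminus\mathcal T_W)\le|W|-|Y|$ for $Y\le W$.
- In any sequence of refinements starting from $\mathcal T_0$, the number of added cells is at most a constant times the number of requested bisections (closure estimate).

We consider the energy

$$f(u)=\int_\Omega F(x,Du)+B(u)-\varphi u\;dx,\qquad\varphi\in L^2(\Omega).\tag{14}$$

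The function $F(x,\cdot)$ depends only on the cell of $\mathcal T_0$ containing $x$, and it is $\mu$-strongly convex with $L_F$-Lipschitz gradient. The function $B$ is convex, and $b=B'$ is $L_b$-Lipschitz. We take $L=L_F+C_\Omega^2L_b$, where $C_\Omega$ is the Friedrichs constant, and we put $h_0:=\max_{T\in\mathcal T_0}h_T$.

**The scalar products.** A *hat* $\psi$ is the nodal function of an interior vertex of some admissible mesh, normalized by $\|\psi\|=1$. It is labelled by that vertex and by its *star*, the set of cells of that mesh containing the vertex. By shape regularity, each star has boundedly many cells, and each cell belongs to boundedly many stars.

Let $\mathcal F_Y$ consist of the cells of $\mathcal T_Y$ and their ancestors, so that $\#\mathcal F_Y=2|Y|-N_0$. Let $\mathcal D_Y$ be the set of hats whose stars are contained in $\mathcal F_Y$. These hats belong to $Y$. The set $\mathcal D_Y$ increases with $Y$, and $\#\mathcal D_Y\lesssim|Y|$.

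We need the two classical estimates behind the BPX preconditioner [19]. The first is the stable decomposition theorem of [20]. The mesh $\mathcal T_Y$ is reached from $\mathcal T_0$ through conforming meshes, by bisecting one edge at a time. List the hats of $\mathcal T_0$, those of $\mathcal T_Y$, and, after each edge bisection, those of the new vertex and the two ends of the edge. The theorem states that every $w\in Y$ is a combination of the listed hats whose squared coefficients sum to $\lesssim\|w\|^2$. Each listed hat lies in $\mathcal D_Y$ and occurs at most twice. Hence we can write

$$w=\sum_{\psi\in\mathcal D_Y}c_\psi\psi\qquad\text{with}\qquad\sum c_\psi^2\lesssim\|w\|^2.\tag{15}$$

The second estimate is that every finite combination of hats satisfies

$$\Bigl\|\sum c_\psi\psi\Bigr\|^2\lesssim\sum c_\psi^2.\tag{16}$$

We recall the argument. Define the level of a hat as the largest generation in its star. Let $w_l$ be the part of the sum of level $l$, and let $c_l$ be the Euclidean norm of its coefficients. Bounded overlap gives $\|w_l\|\lesssim c_l$, and likewise for partial sums of $w_l$.

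The gradient $Dw_l$ is constant on each cell of generation $l$. So a hat of level $j\ge l$ supported in one such cell is orthogonal to $w_l$. The other hats of level $j$ are supported within distance $\lesssim2^{-j/d}$ of the faces of these cells, a set which fills a fraction $\lesssim2^{-(j-l)/d}$ of each cell. Thus $|\langle w_l,w_j\rangle|\lesssim2^{-(j-l)/(2d)}c_lc_j$, and summation gives (16).

We now multiply all hats by one positive constant so that (16) holds with constant one, and define

$$\|w\|_Y^2:=\min\Bigl\{\sum c_\psi^2\ \Big|\ w=\sum_{\psi\in\mathcal D_Y}c_\psi\psi\Bigr\}.$$

This is a Hilbert norm, and (2) holds with $C_P\lesssim1$. The vector $(\langle r,\psi\rangle)_\psi$ is orthogonal to the kernel of $c\mapsto\sum c_\psi\psi$, so it is a minimal coefficient vector. Therefore

$$P_Yr=\sum_{\psi\in\mathcal D_Y}\langle r,\psi\rangle\psi,\qquad\|r\|_{Y'}^2=\sum_{\psi\in\mathcal D_Y}\langle r,\psi\rangle^2.\tag{17}$$

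**The refinement routine.** By shape regularity, we can fix $n_1>2n_0$ such that the following holds for all $Y$ and $T\in\mathcal T_Y$. The mesh of generation $\operatorname{gen}T+n_1$ has a hat $\psi_T$ supported in $T$. For each interior face $S=T\cap T'$ of $\mathcal T_Y$, it also has a hat $\psi_S$ with vertex on $S$ and support in $T\cup T'$.

Let $\mathcal N_T$ be the set of hats whose stars contain a descendant of $T$ lying between $1$ and $n_1$ generations below $T$. This set has bounded cardinality and contains $\psi_T$ and the $\psi_S$. For $y\in Y$, let $r=\nabla f(y)$ and $R=b(y)-\varphi$, and let $R_T$ be the mean of $R$ on $T$. Define

$$\omega_T:=h_T\|R-R_T\|_{L^2(T)},\qquad\eta_T^2:=\omega_T^2+\sum_{\psi\in\mathcal N_T}\langle r,\psi\rangle^2,\qquad\omega^2(y,Y):=\sum_{T\in\mathcal T_Y}\omega_T^2 .$$

**Algorithm 2: $\mathbf{REF}(Y,y,\delta)$**

1. Mark the cells in $\mathcal M=\{T\in\mathcal T_Y\mid\eta_T^2>\delta\}$. If $\mathcal M$ is empty, return $Y$.
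2. Bisect each cell touching a marked cell uniformly $n_1+2n_0$ times, and take the conforming closure.
3. Replace $Y$ by the new space, keep $y$, and repeat.

The number $m$ counts the marked cells of all passes.

**Lemma 4.** *For $y\in Y$ and $Y\le W$,*

$$\|r\|_{W'}^2-\|r\|_{Y'}^2\lesssim(|W|-|Y|)\max_{T\in\mathcal T_Y}\eta_T^2.\tag{18}$$

*If $W$ results from $Y$ by one pass of Algorithm 2, then*

$$\sum_{T\in\mathcal M}\eta_T^2\lesssim\|r\|_{W'}^2-\|r\|_{Y'}^2+\omega^2(y,Y)-\omega^2(y,W).\tag{19}$$

*Proof.* Let $\bar\eta:=\max_T\eta_T$. The flux $\partial_\xi F(\cdot,Dy)$ is constant on each cell of $\mathcal T_Y$. Integration by parts gives

$$\langle r,w\rangle=\int_\Omega Rw+\sum_SJ_S\int_Sw,\tag{20}$$

where the $J_S$ are the constant normal jumps of the flux across interior faces. A hat whose star has size $h$ satisfies

$$\|\psi\|_{L^\infty}\simeq h^{1-d/2},\qquad\|\psi\|_{L^2}\simeq h,\qquad\int_\Omega\psi\simeq h^{1+d/2}.$$

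Also $\int_S\psi_S\simeq h_T^{d/2}$. As in the interior node argument of [21], we test (20) with $\psi_T$ and obtain $h_T^{1+d/2}|R_T|\lesssim|\langle r,\psi_T\rangle|+\omega_T$. This gives the first estimate below. Testing with $\psi_S$ then gives the second:

$$h_T\|R\|_{L^2(T)}\lesssim\bar\eta,\qquad h_T^{d/2}|J_S|\lesssim\bar\eta\quad(S\subset\partial T).\tag{21}$$

Let $\psi\notin\mathcal D_Y$ be a hat. Its star contains a strict descendant of some $T\in\mathcal T_Y$, so its vertex lies in $T$. Each cell of the star overlaps a cell of $\mathcal T_Y$ containing this vertex, and is therefore nested with a cell of $\mathcal T_Y$ that touches $T$.

If $\psi\in\mathcal N_T$, then $|\langle r,\psi\rangle|\le\bar\eta$. Otherwise, all cells of the star have generation larger than $\operatorname{gen}T+n_1-n_0>\operatorname{gen}T+n_0$. They are then contained in cells of $\mathcal T_Y$ touching $T$. In this case (20), (21) and the scaling of $\psi$ give $|\langle r,\psi\rangle|\lesssim\bar\eta$. Since

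$$\#(\mathcal D_W\setminus\mathcal D_Y)\lesssim\#(\mathcal F_W\setminus\mathcal F_Y)=2(|W|-|Y|),$$

estimate (18) follows from (17).

For (19), let $T\in\mathcal M$ and $\psi\in\mathcal N_T$. The cells of its star have generation at most $\operatorname{gen}T+n_1+n_0$. Each is nested with a cell of $\mathcal T_Y$ that touches $T$ and so has generation at least $\operatorname{gen}T-n_0$. Step 2 therefore ensures $\mathcal N_T\subset\mathcal D_W\setminus\mathcal D_Y$. A hat belongs to $\mathcal N_T$ for boundedly many $T\in\mathcal T_Y$, so (17) bounds the hat terms in (19).

Finally, when a cell $T$ is refined, the squared oscillations of its pieces sum to at most $2^{-2/d}\omega_T^2$. Hence $\omega$ does not increase under refinement, and

$$(1-2^{-2/d})\sum_{T\in\mathcal M}\omega_T^2\le\omega^2(y,Y)-\omega^2(y,W).\qquad\square$$

**Theorem 3.** *For the energy (14), Algorithm 2 terminates and satisfies (H1)–(H4) with $\Lambda=h_0C_\Omega L_b$. All other constants depend only on $\mathcal T_0$. Thus Theorem 1 applies, and under (3) so does Theorem 2, with*

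$$\hat\kappa\le\kappa\,(1+h_0^2L_b/\mu).$$

*Suppose also that evaluating $\partial_\xi F$ has unit cost, and that so does integrating $R^2$, or $R$ times an affine function, over a cell on which $y$ is affine. Then iteration $k$ takes $O(|X_{k+1}|)$ operations, and the sum in (12) bounds the total work up to a constant.*

*Proof.* Sum (19) over the passes performed so far. The right-hand sides telescope, and each marked cell contributes more than $\delta$ on the left. The number of marks is therefore $\lesssim(\|r\|^2+\omega^2(y,Y))/\delta$, so the loop terminates. The same sum gives (H2).

At termination, all $\eta_T^2$ are at most $\delta$. Apply (18) to $Y^+$ and $W:=Y^+\vee Z$, for which $|W|-|Y^+|\le|Z|$. This gives (H1). Each mark requests boundedly many bisections, so the closure estimate gives (H4).

On any set of cells of a mesh, the Euclidean norm of $(\omega_T)_T$ changes by at most

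$$h_0\|b(y)-b(v)\|_{L^2(\Omega)}\le\Lambda\|y-v\|$$

when $y$ is replaced by $v$. This gives the first part of (H3). For the second part, the cells of $\mathcal T_{Y^+}\setminus\mathcal T_W$ contribute at most $\delta|Z|$ to $\omega^2(y,Y^+)$. The remaining cells contribute at most $(\omega(v,W)+\Lambda\|y-v\|)^2$, and $\omega(v,W)\le\omega(v,Z)$. The bound on $\hat\kappa$ follows from $C_\Omega^2L_b\le L$.

It remains to count operations. The number $\langle r,\psi\rangle$ is determined by the integrals of the flux, and of $R$ against affine functions, over the cells of the star. These integrals are additive, so one sweep from leaves to roots provides them on $\mathcal F_{X_k}$. On any other cell, $y_k$ is affine and they are computed directly.

The indicator $\eta_T$ depends only on $T$ and $y_k$. It is therefore computed at most once per cell of $\mathcal F_{X_{k+1}}$, and later passes inspect only new cells. The sum defining $g_k$ in (17) is evaluated by accumulating affine pieces from roots to leaves. Each of these tasks takes $O(|X_{k+1}|)$ operations. □

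## 5 Lower bounds

Let $X=\ell^2$, let $\mathcal X$ consist of the finite-dimensional coordinate subspaces, and take $\omega=0$ and $N_0=1$, as in Example 1.

A *nested first-order method* chooses spaces $X_0\subset X_1\subset\cdots$ in $\mathcal X$ and points $y_k\in X_k$. After choosing $y_k$, it receives $f(y_k)$ and the entire gradient $\nabla f(y_k)$. Its choices may depend on all previous answers and on random bits. Its output counts as one of the points $y_k$.

**Theorem 4.** *For each $s>0$ there are $c_s,C_s>0$ with the following property. Let $\mu>0$, $\kappa\ge56$, and $A,\varepsilon>0$ with $A/\varepsilon\ge C_s\kappa^{s/2}$. For every nested first-order method there is a $\mu$-strongly convex $f$ with $\kappa\mu$-Lipschitz gradient, satisfying (3) and $\Delta(0)\le A$, such that with probability at least $1/2$,*

$$\sum_{k=0}^n\dim X_k\ge c_s\,\kappa^{3/2}(A/\varepsilon)^{1/s}\qquad\text{for every $n$ with }\Delta(y_n)\le\varepsilon.$$

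**Remark 4.** On this class, take Algorithm 1 with the routine of Example 1, $X_0=\{0\}$ and $\tau_0=A$. It is a nested first-order method with $\ell_0=0$ and $\hat\kappa=\kappa$. Theorems 2 and 4 therefore show that the optimal worst-case cost in this range is $\Theta_s(\kappa^{3/2}(A/\varepsilon)^{1/s})$. We make no lower-bound claim for methods with coarsening, or for the particular energies (14).

*Proof of Theorem 4.* We couple a search problem, which forces a large space, to a variant of Nesterov's chain [2], which forces many iterations. The chain stays invisible until half of the search is complete. As in [22], it is hidden at random.

*Construction.* Put $\gamma:=1/400$, $c_0:=\gamma^2/20$, and

$$q:=\bigl\lfloor\sqrt{\kappa/56}\bigr\rfloor,\qquad N:=\bigl\lfloor\tfrac13(c_0A/\varepsilon)^{1/s}\bigr\rfloor,\qquad K:=\frac{q^3N}{32}.$$

For a suitable $C_s$ we have $N\ge q\ge1$. It suffices to prove that the cost is at least $K$.

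Write a point of $\ell^2$ as $(x,u)$, where $x=(x_{ij})$ consists of $N$ blocks of $q^2$ coordinates. Among the coordinates of $u$, fix $q+1$ disjoint pools, each of size $M\ge4(q+1)K$. Independently and uniformly, choose a position $j_i$ in each block $i=1,\dots,N$ and a position $l_t$ in each pool $t=0,\dots,q$. Write $\xi_i:=x_{ij_i}$ and $w_t:=u_{l_t}$.

Let $\chi(t):=\max\{0,2t-1\}^3$ and $\Gamma(x):=\frac1N\sum_i\sin(\pi\xi_i/2)\in[-1,1]$. Define $f=f_1+f_2+f_3$ by

$$\begin{aligned}f_1&=\frac12\sum_{i=1}^N\Bigl[\Bigl(\sum_jx_{ij}-1\Bigr)^2+q^2\sum_{j\ne j_i}x_{ij}^2\Bigr],\\ f_2&=\frac12\|u\|^2+\frac{3q^2}2\Bigl[\Bigl(w_1-\frac{w_0}{\sqrt q}\Bigr)^2+\sum_{t=1}^{q-1}(w_{t+1}-w_t)^2\Bigr],\\ f_3&=-\gamma N\,\chi(\Gamma(x))\,\sin\bigl(w_0/\sqrt N\bigr).\end{aligned}$$

*Conditioning.* In each block, the Cauchy–Schwarz inequality gives

$$\xi_i^2\le2\Bigl(\sum_jx_{ij}\Bigr)^2+2(q^2-1)\sum_{j\ne j_i}x_{ij}^2 .$$

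Hence the Hessian of $f_1$ in $x$ has spectrum in $[\frac12,2q^2]$. The Hessian of $f_2$ in $u$ has spectrum in $[1,1+12q^2]$.

On $[-1,1]$ we have $0\le\chi\le1$, $|\chi'|\le6$ and $|\chi''|\le24$. Moreover, $\|\nabla\Gamma\|\le\pi/(2\sqrt N)$ and $\|\nabla^2\Gamma\|\le\pi^2/(4N)$. Thus

$$\|\nabla^2f_3\|\le\gamma\Bigl(24\,\frac{\pi^2}4+6\,\frac{\pi^2}4+6\pi+1\Bigr)<\frac14 .$$

So $f$ is $\frac14$-strongly convex, and its gradient is Lipschitz with constant $14q^2\le\kappa/4$.

*Approximation.* Starting from any point, set all $\xi_i$ to $1$ and the other entries of $x$ to $0$. Set the entries of $u$ other than $w$ to $0$, and replace $w$ by $-w$ if $\sin(w_0/\sqrt N)<0$. The resulting point has no larger value of $f_1$, $f_2$ or $f_3$. Hence the unique minimizer has at most $N+q+1\le3N$ nonzero entries. Also $f(0)=N/2$ and $f\ge-\gamma N$, so $\Delta(0)\le N$.

Consider the point with $\xi_i=1$, $w_0=\gamma\sqrt N/2$, $w_t=w_0/\sqrt q$ for $t\ge1$, and all other entries zero. There,

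$$f=N\bigl(\gamma^2/4-\gamma\sin(\gamma/2)\bigr)\le-\gamma^2N/5 .$$

At any point with $w_q=0$, the $q$ differences in $f_2$ sum to $-w_0/\sqrt q$. Then $f_2\ge2w_0^2$, and

$$f\ge2w_0^2-\gamma\sqrt N|w_0|\ge-\gamma^2N/8 .$$

Consequently,

$$\Delta(x,u)\le c_0N\quad\Longrightarrow\quad w_q\ne0.\tag{22}$$

Multiply $f$ by $\varepsilon/(c_0N)$, and rescale its argument so that the convexity constant becomes $\mu$. The accuracy in (22) becomes $\varepsilon$, and the initial error is at most $\varepsilon/c_0\le A(3N)^{-s}\le A$. Together with the sparsity of the minimizer, this gives (3). Scaling affects neither the supports nor the available information, so we continue with the unscaled function.

*The search forces a large space.* Fix the random bits of the method. Let $S_k$ be the index set of $X_k$. Let $k_1\le\infty$ be the first $k$ for which $S_k$ contains more than $N/2$ of the positions $(i,j_i)$. For $k<k_1$ we have $\Gamma\le\frac12$ at $y_k$, so $f_3$ and $\nabla f_3$ vanish there.

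Condition on $(l_t)$. For $k<k_1$, the answer at $y_k$ depends on $(j_i)$ only through which elements of $S_k$ are positions $(i,j_i)$. Inspect the $x$-coordinates one at a time as they enter $S_0,\dots,S_{k_1}$, in a fixed order within each step. This is an adaptive search which learns only whether each inspection is a hit.

An inspection preceded by fewer than $q^2/2$ inspections in its block is a hit with conditional probability at most $2/q^2$. Among the first $P$ inspections, all the others lie in at most $2P/q^2$ blocks, and each block yields at most one hit. The expected number of hits among the first $P$ inspections is therefore at most $4P/q^2$. For $P=\lfloor Nq^2/32\rfloor$ this is at most $N/8$. By Markov's inequality,

$$\mathbb P\bigl(k_1<\infty\ \text{ and }\ \#S_{k_1}\le Nq^2/32\bigr)\le\tfrac14.\tag{23}$$

*The chain forces further iterations.* Now condition on $(j_i)$, and stop the run before the first query with $\#S_k>K$. Write

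$$f=f_1(x)+\tfrac12\|u\|^2+h(x,w).$$

Consider a modified oracle. At step $k$, it evaluates $h$ and its partial derivatives after replacing $w_t$ by zero for all $t\ge k-k_1$. For $k\le k_1$, this means all $t$.

For $k<k_1$, the modified answer involves none of the $l_t$. For $k\ge k_1$, the derivative $\partial h/\partial w_t$ vanishes at the modified point whenever $t>k-k_1$. The answer then involves only those $l_t$ with $t\le k-k_1$.

In the modified run, the queries with $k\le k_1+t$ are therefore independent of $l_t$. Together they use at most $K$ coordinates, so they use $l_t$ with probability at most $K/M$. By a union bound over $t$, with probability at least $3/4$ all queries before the stop satisfy

$$w_t(y_k)=0\qquad\text{whenever }k\le k_1+t.\tag{24}$$

On this event, the modification changes no answer. By induction on $k$, the true run coincides with the modified one until the stop, and so it also satisfies (24).

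*Conclusion.* With probability at least $1/2$, (24) holds and the event in (23) does not. Suppose this is the case, and let $\Delta(y_n)\le c_0N$. By (22) and (24), either $\#S_n>K$ or $n>k_1+q$. In the second case, nestedness gives

$$\sum_{k\le n}\#S_k\ge q\,\#S_{k_1}>K .$$

The cost thus exceeds $K$ in both cases. This holds for every value of the random bits. By averaging, there is a fixed choice of $(j_i)$ and $(l_t)$ for which it holds with probability at least $1/2$ over the random bits. □

We finally show why Dörfler marking was replaced. The standard adaptive loop starts from $X_0=\{0\}$ and computes the exact minimizer $x_k$ of $f$ over $X_k$. It then adds coordinates in decreasing order of $|\partial_jf(x_k)|$, until they carry the fraction $\theta$ of $\|\nabla f(x_k)\|^2$.

**Proposition 1.** *Let $0<\theta<1$ and $\kappa>(1-\theta)^{-2}$. There is a quadratic function on $\ell^2$ with $L/\mu=\kappa$ for which this loop satisfies*

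$$\Delta(x_{k+1})\ge\Bigl(1-\frac4{(1-\theta)\kappa}\Bigr)\Delta(x_k)\qquad\forall k\ge0 .$$

*On the same function, Algorithm 1 with Example 1, $X_0=\{0\}$ and $\tau_0=\Delta(0)$ reaches any accuracy $\varepsilon\le\Delta(0)/2$ in $O(\sqrt\kappa\ln(\kappa\Delta(0)/\varepsilon))$ iterations.*

*Proof.* Let $\zeta:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, $\mu:=(1-\zeta)^2\in[1/\kappa,4/\kappa]$ and $L:=(1+\zeta)^2$. The assumption on $\kappa$ gives $\mu/(1-\theta)<1-\zeta^2$. So there is $\beta\in(\zeta,1)$ with $1-\beta^2=\mu/(1-\theta)$. The function

$$f(u):=\frac12\sum_{j\ge1}(u_j-\zeta u_{j+1}-\beta^j)^2$$

is $\mu$-strongly convex, has $L$-Lipschitz gradient, and has minimum zero.

Let $Z_k$ be the span of the first $k$ coordinates. The minimizer over $Z_k$ annihilates the first $k$ terms of the sum, so its error is $\beta^{2k}\Delta(0)$. Its gradient has the entries $0$ for $j\le k$, $-\beta^{k+1}$ for $j=k+1$, and $-(\beta-\zeta)\beta^{j-1}$ for $j\ge k+2$. The squares of the entries with $j\ge k+2$ sum to

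$$\frac{(\beta-\zeta)^2}{1-\beta^2}\,\beta^{2k+2}\le(1-\theta)\beta^{2k+2}.$$

Thus entry $k+1$ is the largest, and it carries at least the fraction $1/(2-\theta)\ge\theta$ of the squared norm. By induction, the loop produces $X_k=Z_k$. Its contraction factor is exactly $\beta^2$, which proves the first claim.

The second claim is Theorem 1 with $Z=Z_N$ and $N=\lceil\kappa\ln(2\Delta(0)/\varepsilon)\rceil$, since $\beta^2\le1-1/\kappa$. □
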